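# The Exact Exchange Rate Between Sketched and Full Gaussian Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—Compressing data raises the number of samples needed for inference, and this cost has been studied one task at a time. We determine it for all tasks at once, for zero-mean Gaussian data in dimension $p$ when the analyst may change the $m\times p$ sketching matrix between samples. We give a polynomial-time procedure that converts $(1+\varepsilon)\rho N$ adaptively sketched samples into $N$ full samples, up to a small total variation error, where $\rho=p(p-1)(p+2)/(m(mp+p-2))$. The constant $\rho$ is optimal. The result needs known bounds on the eigenvalues, and $N$ at least $p$ times logarithmic factors, but no structure in the covariance. We also find the exact rate for any restricted family of sketches near a known covariance. For reused random sketches, when the trace is known and no eigenvalue is too large, we show that the data are equivalent to the covariance plus white Gaussian noise, up to a factor $1\pm\varepsilon$ in sample size.**

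## I. Introduction

Principal component analysis, graphical model selection and covariance testing all start from independent samples $X_i\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$. In pooled assays and sensor networks, the analyst often sees only sketches $Y_i=A_iX_i\in\mathbb R^m$. How many sketches is a full sample worth?

Dasarathy, Shah and Baraniuk [1] raised this question for testing a sparse change in $\Sigma$ with one pooling matrix. They obtained a sample size growing like $(p/m)^4$, up to logarithms. They suggested that such a *compression-statistics tradeoff* extends beyond testing, and asked whether other sketching matrices do better.

In this paper we find the tradeoff without fixing a task. We use the sketches to *generate full samples*, whose joint law is close in total variation to that of $N$ independent draws from $\mathcal N(0,\Sigma)$. Any test, estimator or confidence set can then be run on them, and it keeps its guarantees. Unlike [1], we assume no sparsity and we let the sketching matrix vary. This is necessary, since fewer than $p(p+1)/(m(m+1))$ fixed matrices do not identify an unstructured $\Sigma$.

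Our main result is that, once $N$ exceeds $p$ by logarithmic factors, the optimal price of a full sample is
$$\rho=\frac{p(p-1)(p+2)}{m(mp+p-2)}\in\left[\frac{p^2}{m(m+1)},\ \frac{p(p+2)}{m(m+1)}\right]\tag{1}$$
sketches, up to a factor $1\pm\varepsilon$. A known bound on the condition number is required, but it affects only the minimum $N$, and only logarithmically. The procedure does not learn the distribution. It already works when $N$ is far below the number of parameters.

## II. Problem Setup and Main Results

### A. Notation, Setup, and Related Work

Throughout, $p\ge2$ and $1\le m\le p$. We write $\|\cdot\|$ for the operator or Euclidean norm and $s_{\min}$ for the least singular value. $\mathbb S^p$ is the space of symmetric matrices with the Frobenius inner product. The letters $G,G',G_j$ denote matrices of fresh independent $\mathcal N(0,1)$ entries.

A *protocol* chooses rank-$m$ matrices $A_1,\dots,A_n$ and observes $Y_i=A_iX_i$. Each $A_i$ may depend on internal randomness and on earlier observations. The protocol is *non-adaptive* if it does not use the observations in these choices.

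Data *simulate* a target *to error* $\delta$ on a class of covariances if some randomized map, not depending on $\Sigma$, turns the data into an output within total variation distance $\delta$ of the target, for every $\Sigma$ in the class. Errors add under composition. For a symmetric matrix $H$, a *view of $H$ at precision $t$* is $H+G/\sqrt t$. Running times treat real arithmetic, matrix factorizations and Gaussian draws as exact.

Structured covariance recovery from sketches is studied in [2], [3]. The closest work is that of Azizyan, Krishnamurthy and Singh [4]. For independent random projections, they show that the effective sample size for estimation in the entrywise and spectral norms is $nm^2/p^2$, up to constants and logarithms. The constant (1) appears in their debiasing formula. Our results cover arbitrary tasks, have the sharp constant, and include lower bounds for adaptive sketches.

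Simulation is Le Cam's way of comparing experiments [5]. For fixed $p$ and $N\to\infty$, local asymptotic normality leads to linear normal experiments, which are ordered by Fisher information [6]. The difficulty here is the dimension. A Wishart matrix is close to Gaussian in total variation only when $N\gg p^3$ [7].

Transformations that avoid learning appear in reductions between spiked models [8], [9], in reductions from Gaussian location models [10], in sample amplification [11] and in private sampling [12]. We borrow from this literature the devices of splitting Gaussian observations, rotating them, and completing noise to white noise. Gaussian sampling by matrix polynomials is standard (see [13]), and high-accuracy sampling from noisy gradients is studied in [14]. Our preconditioning step follows [15], and our last proof adapts the score argument of [16], [12].

### B. Choice of the Sketching Matrices

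Hardware may restrict the sketches to a Borel family $\mathcal A$ of rank-$m$ matrices, such as binary pooling matrices. Given $\Sigma_0\succ0$, let $\tilde A=(A\Sigma_0A^T)^{-1/2}A\Sigma_0^{1/2}$. This matrix has orthonormal rows, and observing $AX$ is equivalent to observing $\tilde A\Sigma_0^{-1/2}X$.

**Definition 1** (Exchange rate). *The rate $\rho_{\mathcal A}\ge1$ of $\mathcal A$ at $\Sigma_0$ is given by*
$$\frac1{\rho_{\mathcal A}}=\sup_\mu\ \min_{\Gamma\in\mathbb S^p,\ \|\Gamma\|_F=1}\int\|\tilde A\Gamma\tilde A^T\|_F^2\,d\mu(A),\tag{2}$$
*where $\mu$ ranges over probability measures on $\mathcal A$.*

This is the classical E-optimality criterion for the Fisher information, measured relative to a full sample.

When all sketches are allowed, $\rho_{\mathcal A}=\rho$ for every $\Sigma_0$. Indeed, the quadratic form in (2) has trace $m(m+1)/2$ and takes the value $m/p$ at $I/\sqrt p$. Its average eigenvalue on traceless matrices is therefore
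$$\frac{m(m+1)/2-m/p}{p(p+1)/2-1}=\frac1\rho ,$$
which gives $\rho_{\mathcal A}\ge\rho$. If $\tilde A$ is Haar distributed, the form is invariant under orthogonal conjugation, so it is a combination of $\|\Gamma\|_F^2$ and $(\operatorname{tr}\Gamma)^2$. Its eigenvalues are then $1/\rho$ on traceless matrices and $m/p\ge1/\rho$ on multiples of $I$.

### C. Main Results

In Theorems 1–3, $\varepsilon\in(0,1)$ is arbitrary. The positive constants $C$, $\gamma\le1/3$ and $\delta_0\le 1/2$ depend only on $\varepsilon$, and $0<\delta\le\delta_0$.

**Theorem 1** (Exact tradeoff). *Let $\kappa\ge2$ and $\ell=\log(Np/\delta)$, and suppose that $N\ge C(p+\ell)\ell^2\log\kappa$. On the class $I\preceq\Sigma\preceq\kappa I$:*

- *A polynomial-time protocol simulates $N$ full samples to error $\delta$ from at most $(1+\varepsilon)\rho N$ sketches.*
- *Every protocol that simulates $N$ full samples to error $\delta$ uses at least $(1-\varepsilon)\rho N$ sketches.*

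**Theorem 2** (Restricted sketches). *Fix $\mathcal A$ and a known $\Sigma_0$ with $\rho_{\mathcal A}<\infty$. Let $\ell=\log(Np\rho_{\mathcal A}/\delta)$ and $N\ge C(p+\ell)\ell^2$. On the class $(1-\gamma)\Sigma_0\preceq\Sigma\preceq(1+\gamma)\Sigma_0$, a non-adaptive protocol simulates $N$ full samples to error $\delta$ from at most $(1+\varepsilon)\rho_{\mathcal A}N$ sketches in $\mathcal A$. Every protocol with sketches in $\mathcal A$, adaptive or not, needs at least $(1-\varepsilon)\rho_{\mathcal A}N$.*

For random sketches the conversion can also be reversed.

**Theorem 3** (Equivalence). *Draw $K$ independent Haar matrices with $m$ orthonormal rows, apply each to $k$ samples, and record the matrices and the sketches. Let $n=Kk$ and $\ell=\log(np/\delta)$. Suppose that $K\ge C\rho\ell$ and $k\ge C(m+\ell)\ell$. Consider either class*
$$\{\operatorname{tr}\Sigma=p,\ \|\Sigma\|\le p/(C(m+\ell))\}\quad\text{or}\quad\{\operatorname{tr}\Sigma=p,\ \|\Sigma-I\|\le\gamma\}.$$
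*The data simulate a view of $\Sigma$ at precision $(1-\varepsilon)n/(2\rho)$, and are simulated by a view at precision $(1+\varepsilon)n/(2\rho)$. Both maps have error $\delta$ and run in polynomial time.*

*On the second class, if $n\ge C\rho(p+\ell)\ell$, the two views may be replaced by $\lfloor(1-\varepsilon)n/\rho\rfloor$ and $\lceil(1+\varepsilon)n/\rho\rceil$ full samples.*

Finally, some lower bound on $N$ is unavoidable.

**Theorem 4** (Cost of the first sample). *For every $\gamma\in(0,1/3]$ there is $c>0$ such that the following holds when $m\le cp/\log p$. Simulating one full sample to error $1/2$ on the class $\|\Sigma-I\|\le\gamma$ requires at least $c\rho m/\log p$ sketches. A non-adaptive protocol requires at least $c\rho p/\log p$.*

**Remark 1** (Compression-statistics tradeoff). Under Theorem 1, every procedure for $N$ full samples has a sketched version whose risk is within $\delta$ of the original, at every $\Sigma$ in the class and for every loss in $[0,1]$. A particular task may be cheaper with sketches tailored to it. In the last part of Theorem 3, however, lower bounds transfer as well, so the factor is $\rho$ for each task.

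**Remark 2** (Sharp thresholds). Theorem 3 transfers statistical and computational thresholds from Wigner models. For example, test $\Sigma=I$ against $\Sigma=I+\theta(vv^T-I/p)$, where $\theta>0$ is fixed and $v$ is uniform on the sphere. The symmetric traceless part of a view is sufficient, and it is the traceless part of a spiked Wigner matrix with off-diagonal noise variance $(1+O(\varepsilon))\rho/n$. For noise variance $\sigma^2$, testing with vanishing error has its sharp threshold at $\theta^2=p\sigma^2$ [17]. For the designs of Theorem 3 with $K\gg\rho\log p$ and $k\gg(m+\log p)\log p$, the threshold is therefore $n=\rho p/\theta^2$.

**Remark 3** (Binary sketches). Let $\Sigma_0$ be diagonal, and let $\mathcal A$ consist of the matrices that select $m\ge2$ coordinates. The minimum in (2) is the least probability that a pair of coordinates is selected, so $\rho_{\mathcal A}=p(p-1)/(m(m-1))$. Near such a $\Sigma_0$, arbitrary real sketches improve on binary ones by a factor of at most $(m+1)/(m-1)$.

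**Remark 4** (Range of $N$). For $m\le cp/\log p$, Theorem 4 shows that a non-adaptive protocol cannot attain the rate $\rho$ unless $N\gtrsim p/\log p$. For adaptive protocols, we do not determine where between $m/\log p$ and $p\operatorname{polylog}p$ this rate first becomes attainable.

## III. Proofs of the Theorems

Part (A) shows that samples and views can be converted into each other with almost no loss. Part (B) assembles views of sketched covariances into a view of $\Sigma$. Part (C) combines these to prove Theorems 1–3, and part (D) proves Theorem 4.

It suffices to treat small $\varepsilon$ and to obtain factors $1\pm O(\varepsilon)$ with absolute implied constants. We may also replace $\ell$ by a constant multiple of itself, so an error $C\ell e^{-\ell}$ is as good as $e^{-\ell}$. Bounds on Gaussian matrices come from Lemma 5 in Appendix A.

### A. Converting Between Samples and Views

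**Proposition 1.** *For each $\varepsilon\in(0,1)$ there are $\gamma,C>0$ with the following property. Let $\Gamma\in\mathbb S^r$ be unknown with $\|\Gamma\|\le\gamma$. Let $\ell\ge\log(2+r+k)$ and $k\ge C(r+\ell)\ell$. Then, to error $e^{-\ell}$:*

*(a) $k$ samples from $\mathcal N(0,I+\Gamma)$ simulate a view of $\Gamma$ at precision $(1-\varepsilon)k/2$;*

*(b) a view of $\Gamma$ at precision $(1+\varepsilon)k/2$ simulates $k$ such samples.*

The proof uses four lemmas and two elementary facts.

**(F1)** A view at precision $\sum_jt_j$ exactly simulates independent views at precisions $t_j$. This holds because their weighted mean is a sufficient statistic.

**(F2)** A view of $H$ at precision $t$, together with an independent matrix $Z$ satisfying $\|Z\|^2\le t$, yields $HZ+G$. To obtain it, multiply the view by $Z$ and add $G'(I-Z^TZ/t)^{1/2}$.

The first lemma evaluates a power series from noisy products. The accumulated noise has a covariance that depends on the unknown matrix. We feed extra noise through the same computation, so that the total covariance takes a prescribed form. For a real power series $f=\sum_jf_jx^j$, put $|f|_*=\sup_j(j+1)^2|f_j|$.

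**Lemma 1.** *Let $H\in\mathbb S^r$ be unknown with $\|H\|\le1/2$. Let $v(x)=1$, or let $v(x)=x$ and $H\succeq0$. Suppose that an oracle call of size $t$ maps any $r\times r$ matrix $Z$ with $\|Z\|^2\le t$ to $HZ+v(H)^{1/2}G$.*

*Let $|f|_*\le1$ and $|g-1|_*\le1/14$. Let $B\in\mathbb R^{r\times r}$ be known with $\|B\|\le R$, and let $\ell\ge\log(2+r+R)$. Then $f(H)B+g(H)^{1/2}G$ can be simulated to error $e^{-\ell}$ by $O(\ell)$ calls. Their sizes are fixed in advance and sum to $O(R^2+(r+\ell)\ell)$.*

*Proof:* The norm $7|\cdot|_*$ is submultiplicative, because
$$\sum_{i=0}^j\frac1{(i+1)^2(j-i+1)^2}=\frac1{(j+2)^2}\sum_{i=0}^j\Big(\frac1{i+1}+\frac1{j-i+1}\Big)^2\le\frac7{(j+1)^2}.$$
Set $\sigma_j=1/(8(j+1))$ and $u(x)=v(x)\sum_{j\ge0}\sigma_j^2x^{2j}$. Then $|u|_*\le1/16$, so $w=1-g+u$ satisfies $7|w|_*<1$. Recall that $\sqrt{1-w}=1-\sum_{i\ge1}c_iw^i$, with $c_i\ge0$ and $\sum c_i=1$. This defines a real power series $q$ with
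$$q^2+u=g,\qquad |q|_*\le2.\tag{3}$$

Let $J=\lceil C\ell\rceil$ and draw an $r\times r$ standard Gaussian matrix $G_*$. Put $Z_J=f_JB+q_JG_*$, and for $j=J-1,\dots,0$ put
$$Z_j=f_jB+q_jG_*+HZ_{j+1}+\sigma_jv(H)^{1/2}G_j .$$
The last two terms are $\sigma_j$ times the oracle's answer to $Z_{j+1}/\sigma_j$.

First ignore the size limits. Then
$$Z_0=\sum_{j\le J}f_jH^jB+\sum_{j\le J}q_jH^jG_*+\sum_{j<J}\sigma_jH^jv(H)^{1/2}G_j .$$
The columns of $Z_0$ are independent Gaussian vectors. Its mean is within $2^{-J}R$ of $f(H)B$ in operator norm. By (3), the common column covariance is within $O(2^{-J})$ of $g(H)\succeq I/2$. The Gaussian relative entropy formula and Pinsker's inequality bound the error by $O(2^{-J}r(R+1))\le e^{-\ell}/2$.

Except with probability $e^{-\ell}/2$, all $J+1$ Gaussian matrices have norm at most $\Lambda=O(\sqrt{r+\ell})$. Summing a geometric series then gives
$$\|Z_{j+1}\|/\sigma_j\le16R/(j+1)+40\Lambda .$$
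Take the square of the right side as the size of call $j$, and abort if it is exceeded. These sizes sum to $O(R^2+J\Lambda^2)$. ∎

Regression supplies such an oracle, with exactly Gaussian noise.

**Lemma 2.** *Let $X=\Theta Y+V^{1/2}\Xi$, where $X,Y,\Xi\in\mathbb R^{r\times k}$, $Y$ has rank $r$, and $k\ge2r$. Let $Z\in\mathbb R^{r\times r}$, and suppose that $\Xi$ is standard Gaussian and independent of $(Y,Z)$. If $\|Z\|\le s_{\min}(Y)$, one can compute $\Theta Z+V^{1/2}G$ from $(X,Y,Z)$, where $G$ is standard Gaussian given $(Y,Z)$.*

*Proof:* Let $E=Y^T(YY^T)^{-1}Z$, so that $\|E\|\le1$. Let $U$ have $r$ orthonormal columns in $\ker Y$, and set $O=E+U(I-E^TE)^{1/2}$. Then $O^TO=I$ and $YO=Z$. Output $XO$, for which $G=\Xi O$. ∎

Together, these lemmas give a version of part (a) that loses a constant factor.

**Lemma 3.** *Let $S\in\mathbb S^r$ satisfy $0\preceq S\preceq2I$, and let $\ell\ge\log(2+r+t)$. Then $O(t+(r+\ell)\ell)$ samples from $\mathcal N(0,S)$ simulate a view of $S$ at precision $t$ to error $e^{-\ell}$.*

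*Proof:* Rescale so that $S\preceq I/3$. Let $\Theta=S(I+S)^{-1}$ and $H=2\Theta$, so that $0\preceq H\preceq I/2$.

For a fresh batch $X$ of samples, put $Y=X+G$. Gaussian conditioning gives $X=\Theta Y+\Theta^{1/2}\Xi$, with $\Xi$ independent of $Y$. A batch of size $O(t'+r+\ell)$ has $s_{\min}(Y)^2\ge2t'$, except with probability $e^{-\ell}$. Apply Lemma 2 to $\sqrt2Z$ and multiply by $\sqrt2$. The result is $HZ+H^{1/2}G$, an oracle call of size $t'$.

Finally, $S=\sum_{j\ge1}2^{-j}H^j=3f(H)$ with $|f|_*\le1$. Apply Lemma 1 with $B=3\sqrt t\,I$ and $g=1$. ∎

Next we show that terms of second order in $\Gamma$ are cheap to simulate.

**Lemma 4.** *Let $f,g$ be real analytic near $0$, with $f'(0)=0$ and $g(0)>0$. For each $\varepsilon'>0$ there are $\gamma,C>0$, depending only on $f,g,\varepsilon'$, such that the following holds. Let $\|\Gamma\|\le\gamma$, let $B\in\mathbb R^{r\times r}$ be known with $\|B\|\le R$, and let $\ell\ge\log(2+r+R)$. Then a view of $\Gamma$ at precision $\varepsilon'R^2+C(r+\ell)\ell$ simulates $f(\Gamma)B+g(\Gamma)^{1/2}G$ to error $e^{-\ell}$. If $g$ is constant, $B$ may have more than $r$ columns.*

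*Proof:* By rescaling and removing the known term $f(0)B$, assume $g(0)=1$ and $f(0)=0$. For small $\gamma$, Cauchy's estimates give
$$|f(2\gamma\,\cdot)|_*\le C_1\gamma^2,\qquad |g(2\gamma\,\cdot)-1|_*\le1/14,$$
with $C_1$ independent of $\gamma$. Apply Lemma 1 to $H=\Gamma/(2\gamma)$ with $v=1$, moving the factor $C_1\gamma^2$ into $B$. By (F1) and (F2), the calls can be served by a view of $H$ at precision $O(C_1^2\gamma^4R^2+(r+\ell)\ell)$. This is a view of $\Gamma$ at $1/(4\gamma^2)$ times that precision. Now choose $\gamma$ small.

For a wide $B$, write $B=B_0O$, where $B_0$ is square and $OO^T=I$. Output $(f(\Gamma)B_0+G)O+G'(I-O^TO)$. ∎

*Proof of Proposition 1:* We pass information through many small noising steps, which is almost lossless to first order in $\Gamma$. Lemma 4 then removes the remainder.

Fix $a\in(0,1)$ and an integer $J$, both depending only on $\varepsilon$. Put $b=\sqrt{1-a^2}$ and $\omega=\sum_{j<J}a^{4j}$. We choose $a$ and $J$ so that
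$$\lambda:=a^2b^2\omega=\frac{a^2(1-a^{4J})}{1+a^2}\ge\frac{1-\varepsilon}2.$$

*(a)* Reserve $\lceil\varepsilon k\rceil$ samples, and let the others be the columns of $X_0$. Define $X_{j+1}=aX_j+bG$ for $j<J$. The columns of $X_j$ have covariance $I+a^{2j}\Gamma$. With $h_j(x)=(1+a^{2j}x)/(1+a^{2j+2}x)$, Gaussian conditioning gives
$$X_j=a\,h_j(\Gamma)X_{j+1}+b\,h_j(\Gamma)^{1/2}\Xi_j .$$
By the Markov property, $\Xi_j$ is independent of $X_{j+1},\dots,X_J$.

Let $R^2=(1-3\varepsilon)k$ and $\gamma\le\varepsilon$. Except with probability $O(Je^{-\ell})$, every $s_{\min}(X_{j+1})$ is at least $R$. Lemma 2 with $Z=RI$ then gives
$$T_j=aR\,h_j(\Gamma)+b\,h_j(\Gamma)^{1/2}G_j .$$
Here $G_j=\Xi_jO_j$, where $O_j$ is a function of $X_{j+1}$. If $s_{\min}(X_{j+1})<R$, let $O_j$ be a fixed matrix with orthonormal columns. Then $G_j$ is standard Gaussian given $X_{j+1},\dots,X_J$, and these matrices determine all later $G_i$. Hence the $G_j$ are independent.

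It follows that
$$\frac1{b\sqrt\omega}\sum_{j<J}a^{2j}(T_j-aRI)=R\,\varphi(\Gamma)+\psi(\Gamma)^{1/2}G,\tag{4}$$
where
$$\varphi=\frac a{b\sqrt\omega}\sum_{j<J}a^{2j}(h_j-1),\qquad\psi=\frac1\omega\sum_{j<J}a^{4j}h_j .$$
Since $h_j(0)=1$ and $h_j'(0)=a^{2j}b^2$, we have $\varphi'(0)=\sqrt\lambda$ and $\psi(0)=1$.

Apply Lemma 4 with $f(x)=\sqrt\lambda x-\varphi(x)$, $g=1+\varepsilon-\psi$ and $B=RI$. Take $\varepsilon'$ to be a small absolute multiple of $\varepsilon$. For large $C$, Lemma 3 supplies the required view from the reserved samples. Adding the result to (4) gives $R\sqrt\lambda\,\Gamma+\sqrt{1+\varepsilon}\,G$. After rescaling, this is a view at precision $\lambda R^2/(1+\varepsilon)=(1-O(\varepsilon))k/2$.

*(b)* Let $Z_J$ be an $r\times k$ standard Gaussian matrix. For $j=J-1,\dots,0$, put
$$Z_j=aZ_{j+1}+c_j\Gamma Z_{j+1}+bG_j,\qquad c_j=\frac{a^{2j}}{2a\omega(1-\varepsilon)} .$$
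The columns of $Z_j$ are independent with law $\mathcal N(0,\phi_j(\Gamma))$, where $\phi_J=1$ and $\phi_j(x)=(a+c_jx)^2\phi_{j+1}(x)+b^2$. Thus
$$\phi_j(0)=1,\qquad\phi_0'(0)=\sum_{j<J}2ac_ja^{2j}=\frac1{1-\varepsilon}.$$

For small $\gamma$, all $\|Z_j\|^2$ are at most $(1+2\varepsilon)k$, except with probability $O(Je^{-\ell})$. By (F1) and (F2), the recursion can then be run from a view at precision
$$(1+2\varepsilon)k\sum_{j<J}\frac{c_j^2}{b^2}=\frac{(1+2\varepsilon)k}{4\lambda(1-\varepsilon)^2}=(1+O(\varepsilon))\frac k2 .$$

The polynomial $h(x)=1+x-(1-\varepsilon)\phi_0(x)$ has $h(0)=\varepsilon$ and $h'(0)=0$. Draw a fresh $r\times k$ standard Gaussian matrix $B$. It satisfies $\|B\|^2\le2k$, except with probability $e^{-\ell}$. Apply Lemma 4 with this $B$, $f=\sqrt{h-\varepsilon/2}$ and $g=\varepsilon/2$. At an additional precision $O(\varepsilon k)$, we obtain $k$ independent samples from $\mathcal N(0,h(\Gamma))$, independent of $Z_0$. Adding them to $\sqrt{1-\varepsilon}\,Z_0$ gives covariance $I+\Gamma$. ∎

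### B. Assembling the Sketches

**Proposition 2.** *Take $\gamma,C$ from Proposition 1, $\ell\ge\log(2+m+k)$ and $k\ge C(m+\ell)\ell$. Let $A_1,\dots,A_K$ have orthonormal rows. Suppose that, for all $\Delta$ in a subspace $\mathcal V\subseteq\mathbb S^p$,*
$$\lambda_-\|\Delta\|_F^2\le\sum_{i=1}^K\|A_i\Delta A_i^T\|_F^2\le\lambda_+\|\Delta\|_F^2,\qquad\lambda_->0.\tag{5}$$
*Let $\Sigma=I+\Gamma$, where $\Gamma\in\mathcal V$ and $\|A_i\Gamma A_i^T\|\le\gamma$ for all $i$. Apply each $A_i$ to $k$ samples. To error $Ke^{-\ell}$, these data simulate a view of $\Gamma$ at precision $(1-\varepsilon)k\lambda_-/2$, and are simulated by a view at precision $(1+\varepsilon)k\lambda_+/2$.*

*Proof:* Proposition 1 converts the $i$th batch to, or from, a view of $A_i\Gamma A_i^T$ at precision $t=(1\mp\varepsilon)k/2$. The antisymmetric part of a view is independent pure noise. The symmetric part of $G$ is a standard Gaussian element of the space of symmetric matrices. The $K$ views are therefore equivalent to $\mathcal L\Gamma$ plus Gaussian noise of covariance $I/t$, where $\mathcal L\Gamma=(A_i\Gamma A_i^T)_i$ is defined on $\mathcal V$.

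Least squares returns $\Gamma$ plus Gaussian noise with known covariance $(t\mathcal L^*\mathcal L)^{-1}\preceq I/(t\lambda_-)$. Adding independent noise produces a view at precision $t\lambda_-$.

Conversely, project a view at precision $t\lambda_+$ onto $\mathcal V$ and apply $\mathcal L$. The noise covariance is $\mathcal L\mathcal L^*/(t\lambda_+)\preceq I/t$, and it can be completed to $I/t$. ∎

### C. Combining Propositions 1 and 2

**Upper bound in Theorem 2.** By Section II-B, we may assume that $\Sigma_0=I$ and that the sketches have orthonormal rows. Choose $\mu$ for which the minimum in (2) is at least $(1-\varepsilon)/\rho_{\mathcal A}$. Draw $K=\lceil C_1\rho_{\mathcal A}\ell\rceil$ matrices from $\mu$, where $C_1$ depends on $\varepsilon$.

Each term in (5) is the quadratic form of an orthogonal projection on $\mathbb S^p$. By Lemma 6, the lower bound in (5) holds on $\mathbb S^p$ with $\lambda_-=(1-\varepsilon)^2K/\rho_{\mathcal A}$, except with probability $\delta/2$. Use each matrix
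$$k=\left\lceil\frac{(1+\varepsilon)\rho_{\mathcal A}N}{(1-\varepsilon)^3K}\right\rceil\ge\frac N{2C_1\ell}$$
times. The hypothesis on $N$ lets us apply both propositions with a large multiple of $\ell$, so that their total error is at most $\delta/2$. Proposition 2 gives a view at precision at least $(1+\varepsilon)N/2$. Proposition 1(b), with $r=p$, turns it into $N$ full samples. The number of sketches is $Kk\le(1+O(\varepsilon))\rho_{\mathcal A}N$.

**Lower bound in Theorem 2.** Again let $\Sigma_0=I$. Given a protocol, let $\mu$ be the expected empirical distribution of its $n$ sketching matrices under $\Sigma_0$. By (2), some $\Gamma$ with $\|\Gamma\|_F=1$ has $\int\|A\Gamma A^T\|_F^2\,d\mu\le1/\rho_{\mathcal A}$. The matrix $\Sigma_1=I+\Gamma/\sqrt N$ lies in the class once $C$ is large.

For small $\|E\|$, we have $\mathrm{KL}(\mathcal N(0,I)\,\|\,\mathcal N(0,I+E))=(1+O(\|E\|))\|E\|_F^2/4$. By the chain rule, the laws $P_0,P_1$ of the transcript satisfy
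$$\mathrm{KL}(P_0\|P_1)\le(1+O(N^{-1/2}))\frac n{4\rho_{\mathcal A}N}.\tag{6}$$

For full samples, consider
$$T=(2N)^{-1/2}\sum_{i=1}^N(X_i^T\Gamma X_i-\operatorname{tr}\Gamma).$$
Its mean is $0$ under $\Sigma_0$ and $1/\sqrt2$ under $\Sigma_1$. Its variance is $1+O(N^{-1/2})$ in both cases. The summands are Gaussian quadratic forms of bounded variance, so their third absolute moments are uniformly bounded. By the Berry–Esseen theorem, the two laws of $T$ on the *simulated* samples are within Kolmogorov distance $\delta+O(N^{-1/2})$ of $\mathcal N(0,1)$ and $\mathcal N(1/\sqrt2,1)$.

These two normal laws have relative entropy $1/4$, and relative entropy is jointly lower semicontinuous under weak convergence. For small $\delta_0$ and large $C$, data processing therefore gives $\mathrm{KL}(P_0\|P_1)\ge(1-\varepsilon/2)/4$. Comparison with (6) proves the bound. ∎

**Proof of Theorem 1.** The class contains the neighborhood of $\frac32I$ used in Theorem 2, which gives the lower bound. For the upper bound, we first find an invertible $T$ with $\|T\Sigma T^T-I\|\le\gamma$. Note that a sketch of $TX$ is also a sketch of $X$.

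Start from $T=\kappa^{-1/2}I$, and suppose that $S=T\Sigma T^T\preceq I$. Draw $K=\lceil C_1\rho\ell\rceil$ Haar matrices. By Lemma 6, the lower bound in (5) holds on $\mathbb S^p$ with $\lambda_-=K/(2\rho)$, except with probability $e^{-2\ell}$. Use Lemma 3 to obtain views of the matrices $A_iSA_i^T$ at precision $t/\lambda_-$. The least squares step of Proposition 2 turns them into a view of $S$ at precision $t$.

For a suitable $t=O((p+\ell)/\gamma^2)$, the symmetric part $\hat S$ of this view satisfies $\|\hat S-S\|\le\gamma/4$. The whole round fails with probability at most $e^{-\ell}$. It uses at most $C_2\rho(p+\ell)\ell^2$ sketches, where $C_2$ depends only on $\varepsilon$.

Put $D=\hat S+\gamma I/4$, so that $S\preceq D\preceq S+\gamma I/2$. Replace $T$ by $D^{-1/2}T$. The new covariance $S'$ satisfies
$$S'\preceq I,\qquad\|S'^{-1}\|\le1+\tfrac\gamma2\|S^{-1}\|.$$
Initially $\|S^{-1}\|\le\kappa$. After $O(\log\kappa)$ rounds we have $\|S^{-1}\|\le1+\gamma$, and hence $\|S-I\|\le\gamma$. For large $C$, these rounds use at most $\varepsilon\rho N$ sketches and fail with probability at most $\delta/2$.

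Now apply Theorem 2 to $TX$, with Haar sketches and error $\delta/2$, and multiply the outputs by $T^{-1}$. Each step consists of polynomially many matrix operations or computes $O(\ell)$ Taylor coefficients. The running time is therefore polynomial. ∎

**Proof of Theorem 3.** Let $\mathcal V$ be the space of traceless symmetric matrices, which contains $\Gamma=\Sigma-I$. By Section II-B and Lemma 6, (5) holds with $\lambda_\pm=(1\pm\varepsilon)K/\rho$, except with probability $\delta/4$.

On the second class, $\|A_i\Gamma A_i^T\|\le\gamma$ always holds. On the first class, write $A_i=(GG^T)^{-1/2}G$. We have $\|\Sigma\|_F^2\le p\|\Sigma\|$ and $1\le\|\Sigma\|\le p/(C(m+\ell))$. By Lemma 5 and a union bound, $G\Sigma G^T/p$ and $GG^T/p$ are within $O(C^{-1/2})$ of $I$ for every $i$, except with probability $\delta/4$. So the same bound holds for large $C$.

Condition on the $A_i$ and apply Proposition 2. In the reverse direction, the simulator draws the $A_i$ itself. The statement about full samples follows from Proposition 1 with $r=p$. ∎

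### D. The Cost of the First Sample

We now prove Theorem 4. Constants here may depend on $\gamma$, and taking $c$ small forces $p$ to be large. We may assume that the sketches have orthonormal rows.

Let $\Omega$ be a centered Gaussian element of $\mathbb S^p$ with covariance $(2/p)I$. Put $\beta=\gamma/4$, and run the protocol on $\Sigma=I+\beta\Omega$ whenever $\|\Omega\|\le4$. Let $u$ be its output, scaled to unit length (any unit vector if the output is zero).

Fix a small constant $\eta>0$. For a non-adaptive protocol, let $P$ project onto the top $\lfloor\eta p\rfloor$ eigenvectors of $\sum_iA_i^TA_i$, and let $\nu=nm/(\eta p)$. For an adaptive protocol, let $P=0$ and $\nu=n$. In both cases $P$ is independent of $\Omega$, and $Q=I-P$ satisfies $\sum_iQA_i^TA_iQ\preceq\nu I$. By (1), it suffices to show that $\nu\gtrsim p^2/(m\log p)$.

Set $w=Qu$, $y=w+2Pu$ and $s=2/\beta$. Define
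$$\xi=w^T\Omega w-s\Big(w^T\Omega Q\Omega y-\frac{\operatorname{tr}Q+1}p\|w\|^2\Big).$$

*Accuracy makes $\xi$ large.* For a true sample $z$ and $j=0,1,2$, the quantity $z^T\Omega^jz/p$ concentrates around $\operatorname{tr}(\Omega^j+\beta\Omega^{j+1})/p$. These traces tend to $1,\beta,1$. In suitable bases, the block $Q\Omega P$ has independent $\mathcal N(0,1/p)$ entries. So, with probability at least $1/2-o(1)\ge1/3$, we have $\|\Omega\|\le3$ and
$$u^T\Omega u\ge\beta-\sqrt\eta,\qquad\|\Omega u\|^2\le1+\sqrt\eta,\qquad\|P\Omega P\|+\|P\Omega Q\Omega P-P\|=O(\sqrt\eta).$$

Write $x=\|P\Omega u\|$. Expanding $u=w+Pu$ gives, on this event,
$$w^T\Omega w\ge\beta-2x-O(\sqrt\eta),$$
$$w^T\Omega Q\Omega y-\|w\|^2=\|\Omega u\|^2-x^2-1+O(\sqrt\eta)\le-x^2+O(\sqrt\eta).$$
Since $sx^2-2x\ge-\beta/2$, we get $\xi\ge\beta/4$ when $\eta$ is small.

*Few sketches keep $\xi$ small.* Let $\Phi$ be the symmetric part of $(w-sQ\Omega y)w^T$. With $u$ and $Q$ held fixed, its divergence in $\Omega\in\mathbb S^p$ is $-s(\operatorname{tr}Q+1)\|w\|^2/2$. Hence
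$$\xi=\langle\Omega,\Phi\rangle-\tfrac2p\operatorname{div}\Phi .$$
Given the protocol's internal randomness, the gradient in $\Omega$ of the log-likelihood of the observations is
$$M=\frac\beta2\sum_iB_i^T(g_ig_i^T-I)B_i,\qquad B_i=(A_i\Sigma A_i^T)^{-1/2}A_i .$$
Here $g_i=B_iX_i$ is standard Gaussian given $\Omega$ and the past, and $B_i^TB_i\preceq2A_i^TA_i$.

Let $\chi(\Omega)=\min\{1,(4-\|\Omega\|)_+\}$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\beta/4,\infty)$. Apply Gaussian integration by parts to the vector field $\Omega\mapsto\chi\,\mathbb E[\zeta(\xi)\Phi\mid\Omega]$. This gives
$$\mathbb E[\chi\zeta(\xi)\xi]=\frac2p\,\mathbb E\big[\chi\zeta(\xi)\langle M,\Phi\rangle+\zeta(\xi)\langle\nabla\chi,\Phi\rangle+\chi\zeta'(\xi)\langle\nabla\xi,\Phi\rangle\big].$$

The left side is at least $\beta/12$. When $\|\Omega\|\le4$, the matrix $\Phi=Q\Phi Q$ has bounded nuclear norm, and the last two terms in the bracket are bounded. Lemma 7, applied with the matrices $B_iQ/\sqrt2$, bounds $\mathbb E[\|QMQ\|\mid\Omega]$. We obtain
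$$p\lesssim1+\sqrt{m\nu\log p}+m\log p .$$
For $m\le cp/\log p$ with $c$ small, this forces $\nu\gtrsim p^2/(m\log p)$. ∎

## References

[1] G. Dasarathy, P. Shah, and R. G. Baraniuk, "Sketched covariance testing: A compression-statistics tradeoff," *IEEE ISIT*, 2017.

[2] G. Dasarathy, P. Shah, B. N. Bhaskar, and R. D. Nowak, "Sketching sparse matrices, covariances, and graphs via tensor products," *IEEE Trans. Inf. Theory*, 2015.

[3] Y. Chen, Y. Chi, and A. J. Goldsmith, "Exact and stable covariance estimation from quadratic sampling via convex programming," *IEEE Trans. Inf. Theory*, 2015.

[4] M. Azizyan, A. Krishnamurthy, and A. Singh, "Extreme compressive sampling for covariance estimation," arXiv:1506.00898.

[5] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[6] O. H. Hansen and E. N. Torgersen, "Comparison of linear normal experiments," *Ann. Statist.*, 1974.

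[7] S. Bubeck, J. Ding, R. Eldan, and M. Z. Rácz, "Testing for high-dimensional geometry in random graphs," *Random Structures & Algorithms*, 2016.

[8] M. Brennan and G. Bresler, "Optimal average-case reductions to sparse PCA: From weak assumptions to strong hardness," *COLT*, 2019.

[9] G. Bresler and A. Harbuzova, "Computational equivalence of spiked covariance and spiked Wigner models via Gram-Schmidt perturbation," 2025.

[10] M. Lou, G. Bresler, and A. Pananjady, "Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs," arXiv:2510.07250.

[11] B. Axelrod, S. Garg, V. Sharan, and G. Valiant, "Sample amplification: Increasing dataset size even when learning is impossible," arXiv:1904.12053.

[12] R. Zare Moayedi, M. H. Yassaee, and J. B. Ebrahimi, "Optimal private Gaussian multi-sampling," arXiv:2611.30146.

[13] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," arXiv:2304.02599.

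[14] F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin, "High-accuracy log-concave sampling with stochastic queries," arXiv:2602.14342.

[15] G. Kamath, J. Li, V. Singhal, and J. Ullman, "Privately learning high-dimensional distributions," arXiv:1805.00216.

[16] T. T. Cai, Y. Wang, and L. Zhang, "Score attack: A lower bound technique for optimal differentially private learning," 2023.

[17] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra, "Optimality and sub-optimality of PCA I: Spiked random matrix models," *Ann. Statist.*, 2018.

[18] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027.

[19] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[20] J. A. Tropp, "Freedman's inequality for matrix martingales," *Electron. Commun. Probab.*, 2011.

## Appendix A: Auxiliary Results

The first statement below is in [18]. The second follows from Bernstein's inequality on a $1/4$-net of the unit sphere. The third collects classical facts about Wigner matrices.

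**Lemma 5** (Gaussian matrices). *Let $G$ be $r\times k$ with $r\le k$, and let $t>0$.*

1. *Except with probability $2e^{-t^2/2}$, all singular values of $G$ are within $\sqrt r+t$ of $\sqrt k$.*
2. *For a fixed $k\times k$ matrix $S\succeq0$, except with probability $2e^{-t}$,*
$$\|GSG^T-(\operatorname{tr}S)I\|=O\big(\|S\|_F\sqrt{r+t}+\|S\|(r+t)\big).$$
3. *For $\Omega$ as in Section III-D and $p\to\infty$, we have $\|\Omega\|\to2$ and $\operatorname{tr}\Omega^j/p\to0,1,0$ for $j=1,2,3$, in probability.*

**Lemma 6** (Matrix Chernoff bound [19]). *Consider $K$ i.i.d. positive semidefinite operators of norm at most $1$ in dimension $D$. Suppose that their mean has spectrum in $[\alpha_-,\alpha_+]$, and let $\varepsilon\in(0,1)$. Then their sum has spectrum in $[(1-\varepsilon)K\alpha_-,(1+\varepsilon)K\alpha_+]$, except with probability $2De^{-\varepsilon^2K\alpha_-/3}$.*

**Lemma 7.** *Let $B_i\in\mathbb R^{m\times p}$ be predictable, with $\|B_i\|\le1$ and $\sum_iB_i^TB_i\preceq\nu I$. Let $g_i\sim\mathcal N(0,I_m)$ given the past. Then $S=\sum_iB_i^T(g_ig_i^T-I)B_i$ satisfies*
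$$\mathbb E\|S\|=O\big(\sqrt{m\nu\log p}+m\log p\big).$$

*Proof:* Put $\Delta=gg^T-I$ and $X=B^T\Delta B$ for a fixed $B$ with $\|B\|\le1$. Then
$$e^{\tau X}\preceq I+\tau X+\tau^2e^{|\tau|(\|g\|^2+1)}B^T\Delta^2B .$$
For $|\tau|\le1/(8m)$, rotation invariance and the Cauchy–Schwarz inequality give $\mathbb E[e^{|\tau|(\|g\|^2+1)}\Delta^2]\preceq CmI$. Hence $\log\mathbb Ee^{\tau X}\preceq C\tau^2mB^TB$.

By [20], the process $\operatorname{tr}\exp\big(\sum_{i\le j}(\tau X_i-\log\mathbb E_{i-1}e^{\tau X_i})\big)$ is a supermartingale. It follows that $\mathbb Ee^{\tau\|S\|}\le2p\,e^{C\tau^2m\nu}$ for $0<\tau\le1/(8m)$. Apply Jensen's inequality and optimize over $\tau$. ∎
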